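\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\up}[1]{\left\langle #1\right\rangle}

\title{Optimal Prediction of Switching Graph Labelings\\ with Aged Cluster Specialists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction of the labels of an $n$-vertex graph whose labeling changes over time. The cluster specialists of Herbster and Robinson embed the graph in a line, and their bound charges at least $\log n$ for every change, however small. We give a deterministic algorithm, with nothing to tune, that pays $\cO(\log(1+\ell))$ mistakes when an interval of $\ell$ vertices of the line is overwritten. Its bound has no further dependence on $n$, on the number of switches or on the number of trials. We show that it is optimal on the line, up to a constant, for every sequence of interval lengths. A trial takes $\cO(\log^{1+\delta}n)$ time for any fixed $\delta>0$, whereas the better of the two bounds of Herbster and Robinson needs $\Theta(n^2)$ time. A simpler variant pays $\cO(\log n)$ per change and takes $\cO(\log n/\log\log n)$ time, which improves on the stated bounds and running times of both their variants at once.
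\end{abstract}

\section{Introduction}
This paper concerns the following game on a known graph $\cG$ with vertices $1,\dots,n$. On trial $t=1,\dots,T$, {\tt Nature} names a vertex $i_t$, the {\tt learner} guesses a label $\hat y_t\in\{-1,1\}$, and {\tt Nature} discloses the label $y_t$. The {\tt learner} wants the number $M$ of wrong guesses to be small. The labels are read from a hidden labeling of the graph, which {\tt Nature} may alter at any moment and without notice. A good bound on $M$ should therefore reflect how much altering has been done.

Think of a flood on a road network. Now and then a whole district goes under water. Far more often the water line advances by a block, or a single junction is pumped dry. Herbster and Robinson~\cite{HR19} gave bounds that count only the cluster boundaries affected by each such event. However, they price all these events alike, as if each boundary had to be found again by a search of the entire graph. We show that an event can be priced by the logarithm of its own extent, even when events of all sizes overlap and are nested in one another.

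As in~\cite{HR19}, the graph is first replaced by a line. Suppose that {\tt Nature} produces its labelings by overwriting intervals $I_1,I_2,\dots$ of this line, each with a single label, at times of its choice. Our main result (Theorem~\ref{thm:main}) is an efficient algorithm with
\[
M=\cO\Big(\sum_j\log(1+|I_j|)\Big).
\]
Theorem~\ref{thm:lower} gives a matching lower bound. Table~\ref{tab} restates our results in the terms of~\cite{HR19}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Order of mistake bound & Time per trial\\
\midrule
Basis $\mathcal F_n$ \cite{HR19} & $\sum_{t\in K}h_t\,(\log n+\log|K|+\log\log T)$ & $\Theta(n^2)$\\
Basis $\mathcal B_n$ \cite{HR19} & $\sum_{t\in K}h_t\,(\log n+\log|K|+\log\log T)\log n$ & $\cO(\log n)$\\
Theorem~\ref{thm:main} & $\sum_{t\in K}h_t\log(1+\Delta_t/h_t)$ & $\cO(\log^{1+\delta}n)$\\
Theorem~\ref{thm:fast} & $\sum_{t\in K}h_t\log n$ & $\cO(\log n/\log\log n)$\\
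\bottomrule
\end{tabular}
\caption{$K$ holds the first trial and the switches. On trial $t$, $\Delta_t$ vertices change label and $h_t-1=H_t$ cut edges are affected. In~\cite{HR19} the term $t=1$ does not carry $\log|K|+\log\log T$.}
\label{tab}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} presents the {\sc Aged Cluster Specialists} algorithm (ACS), its bounds and the faster variant. Section~\ref{sec:lower} gives the lower bound and two examples, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\subsection{Notation}
Logarithms are to base $2$, and $[\text{\sc pred}]$ is the indicator of a predicate. The graph $\cG=(V,E)$ is undirected and connected, with $n\ge4$ vertices. We number the vertices along the line $\cS$ of Section~\ref{sec:spine}. The learner is compared with a sequence of labelings $\bu_1,\dots,\bu_T\in\{-1,1\}^n$. The \emph{loss} of this sequence is $L:=|\{t:u_{t,i_t}\ne y_t\}|$. We put $\bu_0:=(1,\dots,1)$.

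A \emph{stroke} $(I,a)$ gives the label $a$ to every vertex of a nonempty interval $I$. A \emph{schedule} places a finite list of strokes before each trial $t$, so that applying them in order turns $\bu_{t-1}$ into $\bu_t$. The \emph{stroke cost} of the sequence of labelings is
\[
C:=\min_{\text{schedules}}\ \sum_{\text{strokes }(I,a)}\log(1+|I|).
\]

Let $\Delta_t$ be the Hamming distance between $\bu_{t-1}$ and $\bu_t$, and let $K:=\{1\}\cup\{t:\Delta_t>0\}$. An edge $(i,j)$ is \emph{affected} on trial $t$ if at least one endpoint changes label and $(u_{t-1,i},u_{t,i})\ne(u_{t-1,j},u_{t,j})$. Let $H_t$ be the number of affected edges of $\cS$. This is the divergence $H(\bu_{t-1},\bu_t)$ of~\cite{HR19}. In particular $H_1$ is the \emph{cut-size} of $\bu_1$ on $\cS$, the number of edges whose endpoints disagree. Let $H^r_t$ be the sum of the effective resistances of the affected edges of $\cG$.

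Running times are worst case, on a word RAM with $\Theta(\log n)$-bit words. They exclude the construction of $\cS$.

\section{Related Work}\label{sec:related}
Online prediction of a fixed graph labeling goes back to Herbster, Pontil and Wainer~\cite{HPW05}. On a line with cut-size $\Phi$, the nearest neighbor rule makes $\cO((\Phi+1)\log(1+n/(\Phi+1)))$ mistakes~\cite{HLP08}. Exact values for unions of intervals were recently studied by Daga and Ramu~\cite{DR26}. Trees and weighted graphs are treated in~\cite{CGV09,CGVZ13}.

\subsection{Switching Prediction}
Switching graph labelings were studied by Herbster, Pasteris and Pontil~\cite{HPP15}, with emphasis on labelings that recur. The work closest to ours is~\cite{HR19}, and we know of no later improvement of it. It combines specialists~\cite{FSSW97} with the fixed-share update~\cite{HW98}. A \emph{cluster specialist} predicts one label on an interval and abstains elsewhere. The basis $\mathcal F_n$ uses all intervals and the basis $\mathcal B_n$ uses the dyadic ones.

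Suppose that on each trial $t$ the line is partitioned by $s_t$ specialists from a basis $\mathcal E$, and that the one containing $i_t$ is correct. Let $J$ be the total number of times a specialist enters the partition after the first trial. Theorem~2 of~\cite{HR19} states that, with share rate $\alpha$,
\begin{equation}\label{eq:HR}
M\le s_1\log|\mathcal E|+\sum_{t=1}^Ts_t\log\frac1{1-\alpha}+J\log\frac{|\mathcal E|}{\alpha}.
\end{equation}
The first two rows of Table~\ref{tab} are derived from this.\footnote{We write $H_t+1$ where~\cite{HR19} has $H_t$, because a switch between the two constant labelings has $H_t=0$.} Treat each initial or entering specialist as a stroke. This gives $C\le(s_1+J)\log(n+1)$, so for either basis and every $\alpha$ the stroke cost is at most the right side of~\eqref{eq:HR}.

Herbster and Robinson ask whether the $\log\log T$ can be removed. That much is within reach of existing tools, and it is not our main point. Their algorithm updates only on mistakes, so one may take $T=M$ in~\eqref{eq:HR}, and $\alpha=1/(4n)$ then bounds the middle term by $M/2$. One can also view a labeling as a disjunction of intervals and run the tracking Winnow of Auer and Warmuth~\cite{AW98}, which pays $\cO(\log n)$ per interval added or removed. Mesterharm~\cite{M03} replaces the number of attributes in such bounds by the number of active attributes, which helps with sparse bases such as $\mathcal B_n$. All these bounds charge for each interval of the current partition. When one vertex flips inside a large cluster, they charge for the large remnants on either side. Avoiding this charge is the difficulty that we address.

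Our algorithm borrows several ideas. Mixing forecasts recursively along a tree comes from context tree weighting~\cite{WST95,HS97}. A switching rule at each node is used in~\cite{VNHB12,Mat23}, and specialists over spatial hierarchies in~\cite{KC20,CG22}. Keeping a copy of a predictor for each starting time is due to Willems~\cite{W96}; see also~\cite{HS07}. Our way of charging for a full window resembles the analysis of buffer trees~\cite{A03}, and the speed-up by tables is the method of~\cite{ADKF70}. What we add is that a specialist passes its starting time \emph{down} the hierarchy, together with a proof that a short local window of starting times suffices.

\subsection{Random Spanning Trees and Linearization}\label{sec:spine}
Take a spanning tree $\cR$ of $\cG$ and list the vertices in the order in which a depth-first search first meets them. Joining consecutive vertices gives the \emph{spine} $\cS$~\cite{HLP08}. The search crosses each tree edge twice. Hence the paths of $\cR$ between consecutive vertices of $\cS$ together use each edge of $\cR$ at most twice.

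Following~\cite{CGV09,CGVZ13}, we may draw $\cR$ uniformly at random. An edge of $\cG$ then lies in $\cR$ with probability equal to its effective resistance~\cite{LP17}. Except where $H^r_t$ appears, our bounds hold for every spine.

\section{Aged Specialists}\label{sec:alg}
A large cluster should survive a small change inside it. We therefore let each specialist carry exceptions, which are small regions where it defers to a local learner. The exceptions must be forgotten all at once when the cluster is overwritten, since otherwise each of them would cause further mistakes. So each specialist has an \emph{age}, and its exceptions are inferred only from the updates made during its lifetime.

A \emph{hierarchy} is an ordered rooted tree whose leaves are, from left to right, the vertices of $\cS$, possibly followed by dummy vertices that are never queried. We identify a node with its interval of leaves. Each internal node $v$ has $d_v\ge2$ children and an integer \emph{window} $W_v\ge2$. We require $W_c\le W_v$ for each internal child $c$ of $v$. A \emph{run} of $v$ is a nonempty union of consecutive children; in particular $v$ is a run of $v$. Put
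\[
N_v:=d_v(d_v+1)(W_v+1),\qquad \alpha_v:=\frac1{W_v},\qquad \beta_v:=\frac{\alpha_v}{N_v},\qquad \lambda_v:=\log\frac1{\beta_v}.
\]
The \emph{load} of the hierarchy is
\[
\rho:=\max_{i}\sum_{\text{internal }v\ni i}\frac{2d_v\lambda_v}{W_v}.
\]
We round upwards by $\up z_v:=\beta_v(1+\lfloor z/\beta_v\rfloor)$, so that $z<\up z_v\le z+\beta_v$.

A \emph{forecast} is a function from $\{-1,1\}$ to $[0,\infty)$, and operations on forecasts are pointwise. The basic forecasts are $q^a(y):=1-\eta[a\ne y]$, where $\eta\in(0,1]$. Unless we say otherwise, $\eta=1$.

\begin{figure}[t]
\hrule\smallskip
\textbf{Algorithm 1:} {\sc Aged Cluster Specialists}
\smallskip\hrule\smallskip
\small
\textbf{State.} For each of its runs $J$ and each label $a$, an internal node $v$ holds
\begin{itemize}\itemsep0pt
\item a weight $\omega(J,a,g)$ for each age $0\le g\le W_v$, initially $\beta_v$ (there are $N_v$ weights in all);
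\item a \emph{gate} $(\theta_1(a,g),\theta_2(a,g))$ for each $0\le g<W_v$, initially $(1-\alpha_v,\beta_v)$;
\item a list $z_J$ of the children in which the last $W_v$ updates inside $J$ fell, newest first, initially blank.
\end{itemize}
\textbf{Prediction.} At the leaf $i_t$ put $P_{i_t}(a,g):=q^a$ for all $g\ge0$. Visit the internal nodes $v\ni i_t$ from the bottom up. Let $c$ be the child of $v$ containing $i_t$, and let $\nu_J(g)$ count the occurrences of $c$ among the first $g$ entries of $z_J$. Call $(J,a,g)$ \emph{active} if $i_t\in J$. Put
\begin{align}
Q_v(J,a,g)&:=P_c(a,\nu_J(g))\quad\text{for active }(J,a,g),\label{eq:Q}\\
G_v&:=\up{\frac{\sum_{\text{active}}\omega(J,a,g)\,Q_v(J,a,g)}{\sum_{\text{active}}\omega(J,a,g)}}_v,\label{eq:G}\\
P_v(a,g)&:=\up{\frac{\theta_1(a,g)\,Q_v(v,a,g)+\theta_2(a,g)\,G_v}{\theta_1(a,g)+\theta_2(a,g)}}_v\ \text{ if }g<W_v,\qquad P_v(a,g):=G_v\ \text{ if }g\ge W_v.\label{eq:P}
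\end{align}
Let $p_t:=P_{\rm root}(1,m)$, where $m$ is the number of updates so far. Predict a label that maximizes $p_t$.

\smallskip
\textbf{Update} (after a mistake). At each internal node $v\ni i_t$, with all forecasts evaluated at $y_t$:
\begin{enumerate}\itemsep0pt
\item \emph{Loss.} Multiply each active weight $\omega(J,a,g)$ by $Q_v(J,a,g)/G_v$.
\item \emph{Aging.} Simultaneously move the weight of each active $(J,a,g)$ to $(J,a,\min\{g+1,W_v\})$, adding weights that meet. Push $c$ onto $z_J$ for every run $J\ni i_t$.
\item \emph{Share.} Replace every weight $\omega$ of $v$ by $\up{(1-\alpha_v)\omega}_v$.
\item \emph{Gates.} Leave the gates of age $0$ unchanged. Simultaneously for all $a$ and $g\le W_v-2$, set
\[
\theta_1(a,g+1)\gets\up{(1-\alpha_v)\theta_1(a,g)\frac{Q_v(v,a,g)}{P_v(a,g)}}_v,\qquad
\theta_2(a,g+1)\gets\up{(1-\alpha_v)\theta_2(a,g)\frac{G_v}{P_v(a,g)}}_v.
\]
\end{enumerate}
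\hrule
\end{figure}

The method is given as Algorithm~1. The forecast $G_v$ is the opinion of $v$ itself. The forecast $P_v(a,g)$ is what $v$ answers when told that it was overwritten with the label $a$ just before its last $g$ updates. The gate decides whether to pass this message to the child or to answer with $G_v$. Rounding upwards keeps every weight at least $\beta_v$, and so plays the part of fixed share.

An \emph{elementary stroke at $v$} is a stroke whose interval is a run of $v$. The next theorem says that such a stroke is paid for at $v$ alone.

\begin{theorem}\label{thm:general}
Run Algorithm~1 on any hierarchy, with any $\eta\in(0,1]$, updating on an arbitrary set $U$ of trials. Let $\bu_1,\dots,\bu_T$ have a schedule of elementary strokes, $e_v$ of them at node $v$, and suppose that $q^{u_{t,i_t}}(y_t)>0$ for all $t$. Then
\begin{equation}\label{eq:general}
\sum_{t\in U}\log\frac{q^{u_{t,i_t}}(y_t)}{p_t(y_t)}\le\rho|U|+4\sum_v\lambda_ve_v.
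\end{equation}
In particular, if $\eta=1$, $\rho\le1/4$, $L=0$ and the updates are the mistakes, then $M\le10\sum_v\lambda_ve_v$.
\end{theorem}

\subsection{Cluster Hierarchies}
We now choose the tree. To keep the load bounded, the windows must grow with the level, so $\lambda_v$ is of order $\log j$ at level $j$. In a binary tree a stroke of length $\ell$ would then cost $\log\ell\,\log\log\ell$. We remove the second factor by letting the degree grow as well.

\paragraph{Hierarchy $\mathcal H_n$:}
Fix $\delta\in(0,1]$ and $A\ge2$, and let $\sigma:=\delta/5$. The leaves form level $0$. A node at level $j\ge1$ has degree and window
\[
d_j:=\lceil(j+1)^\sigma\rceil,\qquad W_j:=\lceil A(j+1)^{1+2\sigma}\rceil.
\]
It has $n_j:=d_1\cdots d_j$ leaves, and $n_0:=1$. The root is at the least level $D$ with $n_D>n$.

\begin{proposition}\label{prop:hier}
There is a constant $\kappa$, depending only on $\delta$, with the following properties. The load of $\mathcal H_n$ is at most $\kappa(\log A)/A$. Every stroke $(I,a)$ can be split into elementary strokes whose values $\lambda_v$ sum to at most $\kappa\log A\cdot\log(1+|I|)$.
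\end{proposition}

Fix $A$, as a function of $\delta$ alone, so that the load is at most $1/4$. We obtain our main result.

\begin{theorem}\label{thm:main}
For every sequence of examples, and every sequence of labelings with stroke cost $C$ and loss $L$, ACS with hierarchy $\mathcal H_n$ makes
\[
M=\cO(C+L)
\]
mistakes. It can be implemented in $\cO(\log^{1+\delta}n)$ time per trial, with $\cO(n)$ space and initialization time. The implied constants depend only on $\delta$.
\end{theorem}

The implementation uses lookup tables. Without them a trial takes $\cO(\log^{2+\delta}n)$ time. In terms of cut edges the bound reads as follows.

\begin{corollary}\label{cor:graph}
For every spine, ACS with hierarchy $\mathcal H_n$ satisfies
\[
M=\cO\Big(L+\sum_{t\in K}(H_t+1)\log\Big(1+\frac{\Delta_t}{H_t+1}\Big)\Big).
\]
If the spine comes from a uniform spanning tree, and the examples and labelings are fixed before the tree is drawn, then $\mathbb E[M]$ obeys the same bound with $H^r_t$ in place of $H_t$.
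\end{corollary}

With no switches and no loss, this recovers the order of the static bound of~\cite{HLP08}.

Herbster and Robinson also propose extending their analysis to expected regret. For ACS, randomized predictions bring the coefficient of $L$ arbitrarily close to one.

\begin{proposition}\label{prop:regret}
For every $\epsilon\in(0,1/10]$ there is a randomized version of ACS such that, for every fixed sequence of examples and every sequence of labelings,
\[
\mathbb E[M]\le(1+10\epsilon)L+\cO\Big(\frac C\epsilon\log\frac1\epsilon\Big).
\]
\end{proposition}

\paragraph{Hierarchy $\mathcal P_n$:}
If we are content to pay $\log n$ for each stroke, then ages and gates are unnecessary and a whole node fits in one machine word. Let $\mathcal P_n$ be the complete tree with degree $d:=\lceil\log^{1/3}n\rceil$ and height $D:=\lceil\log n/\log d\rceil$. At every node use
\[
N:=\tfrac32d(d+1),\qquad\alpha:=\frac1{8dD},\qquad\beta:=\frac\alpha N,\qquad\eta:=\frac78.
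\]
An internal node has $N$ specialists $(J,b)$, each of initial weight $\beta$, where $J$ is a run and $b\in\{-1,1,\star\}$. Such a specialist is active if $i_t\in J$. It then forecasts $q^b$ if $b=\pm1$. If $b=\star$, it forecasts $G_c$, where $c$ is the child containing $i_t$. Put $G_{i_t}:=q^1$ at the leaf. At an internal node, $G_v$ is the rounded weighted average of the active forecasts, as in~\eqref{eq:G}. Predict a label that maximizes $G_{\rm root}$. After a mistake, apply the loss and share steps at every internal node containing $i_t$.

\begin{theorem}\label{thm:fast}
If the labelings have loss $L$ and a schedule of $k$ strokes, then this algorithm makes $\cO((k+1)\log n+L)$ mistakes. One can always take $k\le\sum_{t\in K}(H_t+1)$. The algorithm can be implemented in $\cO(\log n/\log\log n)$ time per trial, with $\cO(n)$ space and initialization time.
\end{theorem}

\section{Lower Bound and Examples}\label{sec:lower}
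Binary search is the usual way to force mistakes on a line, and Herbster and Robinson sketched such an argument for switching labelings in their response to the reviews of~\cite{HR19}. The following form of it shows that Theorem~\ref{thm:main} is tight for every mixture of scales.

\begin{theorem}\label{thm:lower}
Let $\cG$ be the line on $n$ vertices and let $\ell_1,\dots,\ell_k\in\{1,\dots,n\}$. For every learner, possibly randomized and knowing these lengths, there are a sequence of examples and a schedule of $k$ strokes, the $j$th of length at most $\ell_j$, such that $L=0$ and
\[
\mathbb E[M]\ge\frac16\sum_{j=1}^k\log(1+\ell_j).
\]
\end{theorem}

Two examples on the line show the gain over~\eqref{eq:HR}. First, let a single cut move $k$ times, each time by a bounded distance. ACS makes $\cO(\log n+k)$ mistakes. Applied to these labelings, \eqref{eq:HR} is at least $k\log n$ for every $\alpha$.

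Second, let {\tt Nature} play $r$ rounds. In each round it overwrites the whole line, alternating the label between rounds, and then flips $\lceil\log n\rceil$ well-separated vertices. ACS makes $\cO(r\log n)$ mistakes. A bound that charges $\log n$ per new cluster is of order $r\log^2n$, and one that charges for each changed vertex is of order $rn$.

\section{Conclusion}\label{sec:conc}
On a line, the minimax price of overwriting $\ell$ consecutive vertices is $\Theta(\log(1+\ell))$ mistakes, and one algorithm attains it for all $\ell$ in nearly logarithmic time. Two questions remain. We do not know whether the optimal bound can be had in $\cO(\log n)$ time per trial; the obstacle in our method is that the reciprocals of the windows must be summable. Also, our lower bound concerns the line. On other graphs the spine may lose information, and a switching analogue of the optimal tree bounds of~\cite{CGV09} would be of interest. We have not optimized the constants or tested the algorithms on data.

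\begin{thebibliography}{99}\small
\bibitem{A03} L.~Arge. The buffer tree: a technique for designing batched external data structures. \emph{Algorithmica}, 37, 2003.
\bibitem{ADKF70} V.~Arlazarov, E.~Dinic, M.~Kronrod, and I.~Farad\v zev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Mathematics Doklady}, 11, 1970.
\bibitem{AW98} P.~Auer and M.~K. Warmuth. Tracking the best disjunction. \emph{Machine Learning}, 32, 1998.
\bibitem{CGV09} N.~Cesa-Bianchi, C.~Gentile, and F.~Vitale. Fast and optimal prediction on a labeled tree. In \emph{COLT}, 2009.
\bibitem{CGVZ13} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. Random spanning trees and the prediction of weighted graphs. \emph{JMLR}, 14, 2013.
\bibitem{CG22} S.~Chatterjee and S.~Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.
\bibitem{DR26} M.~Daga and S.~P. Ramu. How many mistakes does it take to learn an interval? Exact Littlestone dimensions of intervals and their unions. arXiv:2611.28727, 2026.
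\bibitem{FSSW97} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem{HS07} E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{ECCC}, 14(088), 2007.
\bibitem{HS97} D.~P. Helmbold and R.~E. Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.
\bibitem{HLP08} M.~Herbster, G.~Lever, and M.~Pontil. Online prediction on large diameter graphs. In \emph{NIPS}, 2008.
\bibitem{HPP15} M.~Herbster, S.~Pasteris, and M.~Pontil. Predicting a switching sequence of graph labelings. \emph{JMLR}, 16, 2015.
\bibitem{HPW05} M.~Herbster, M.~Pontil, and L.~Wainer. Online learning over graphs. In \emph{ICML}, 2005.
\bibitem{HR19} M.~Herbster and J.~Robinson. Online prediction of switching graph labelings with cluster specialists. In \emph{NeurIPS}, 2019. arXiv:1806.06439.
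\bibitem{HW98} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem{KC20} I.~Kuzborskij and N.~Cesa-Bianchi. Locally-adaptive nonparametric online learning. arXiv:2002.01882, 2020.
\bibitem{LP17} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2017.
\bibitem{Mat23} C.~Mattern. Hierarchical partitioning forecaster. arXiv:2305.13063, 2023.
\bibitem{M03} C.~Mesterharm. Tracking linear-threshold concepts with Winnow. \emph{JMLR}, 4, 2003.
\bibitem{VNHB12} J.~Veness, K.~S. Ng, M.~Hutter, and M.~Bowling. Context tree switching. In \emph{Data Compression Conference}, 2012.
\bibitem{W96} F.~M.~J. Willems. Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Transactions on Information Theory}, 42, 1996.
\bibitem{WST95} F.~M.~J. Willems, Y.~M. Shtarkov, and T.~J. Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Transactions on Information Theory}, 41, 1995.
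\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:general}}
We begin with two elementary facts.

\begin{lemma}\label{lem:mass}
On every trial the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] The weights of a node $v$ are at least $\beta_v$ and sum to at most $1$. So do the two entries of each gate.
\item[(b)] At either label, the products $\omega Q_v/G_v$, $\theta_1Q_v/P_v$ and $\theta_2G_v/P_v$ are at most $1$, for every active specialist and every gate.
\item[(c)] $p_t(1)+p_t(-1)\le2-\eta+\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds initially. Since $G_v$ exceeds the exact weighted average in~\eqref{eq:G}, the products $\omega Q_v/G_v$ sum to at most the active weight. Likewise the two products of a gate sum to at most $\theta_1+\theta_2$. Thus (a) implies (b), and the loss step does not increase the total weight. Aging preserves the total. After the share step each weight is at least $\beta_v$, and the total is at most $1-\alpha_v+N_v\beta_v=1$. The same argument applies to the gates, so (a) is maintained.

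For (c), the two values of $q^a$ sum to $2-\eta$. Averaging preserves an upper bound on this sum, and the two roundings at $v$ add at most $4\beta_v\le2d_v\lambda_v/W_v$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $0\le\alpha\le1/2$. Let $w_1,\dots,w_k,r_1,\dots,r_k>0$ satisfy $w_{j+1}\ge(1-\alpha)w_jr_j$ for $j<k$, and $w_kr_k\le1$. Then
\[
\sum_{j=1}^k\log r_j\le\log\frac1{w_1}+2\alpha(k-1).
\]
\end{lemma}
\begin{proof}
We have $1\ge w_kr_k\ge w_1(1-\alpha)^{k-1}\prod_jr_j$. By convexity, $\log\frac1{1-\alpha}\le2\alpha$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Trials outside $U$ do not change the state. We may therefore regard the game as a sequence of events, each of which is an elementary stroke or an update. Quantities attached to an update are evaluated just before it.

\paragraph{Step 1: splitting the sum over the nodes.}
An elementary stroke at $v$ on the run $J$ \emph{covers} the children of $v$ in $J$ and all their descendants. It does not cover $v$. We add a fictitious first stroke, of label $1$, that covers every node. The \emph{coat} of a node is the latest stroke that covers it. For a stroke $s$ and an interval $X$, let $\age(s,X)$ be the number of updates since $s$ whose vertex lies in $X$.

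For an update $t$ and a node $v\ni i_t$ whose coat $s$ has label $a$, define
\[
F_t(v):=P_v\big(a,\age(s,v)\big)(y_t).
\]
The root always has the fictitious coat, so $F_t({\rm root})=p_t(y_t)$. The coat of a leaf carries its current label, so $F_t(i_t)=q^{u_{t,i_t}}(y_t)$. All the $F_t(v)$ are positive, by hypothesis at the leaf and by rounding elsewhere. The left side of~\eqref{eq:general} thus telescopes to $\sum_vR_v$ over internal nodes, where
\[
R_v:=\sum_{t\in U:\,i_t\in v}\log\frac{F_t(c_t)}{F_t(v)}
\]
and $c_t$ is the child of $v$ containing $i_t$. Let $m_v$ be the number of updates in $v$. We will show that
\begin{equation}\label{eq:node}
R_v\le4\lambda_ve_v+\frac{2d_v\lambda_v}{W_v}\,m_v.
\end{equation}
Summing over $v$ then gives~\eqref{eq:general}, by the definition of $\rho$.

Fix $v$, drop the subscript from $d,W,\alpha,\beta,\lambda$, and write $G_t$ for $G_v(y_t)$. Suppose that the coat $s$ of $c_t$ has label $a$, and let $J\ni i_t$ be a run of $v$. We claim that
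\begin{equation}\label{eq:pass}
Q_v\big(J,a,\min\{\age(s,J),W\}\big)(y_t)=F_t(c_t)\qquad\text{if }\age(s,J)\le W\text{ or }J=c_t.
\end{equation}
If $g:=\age(s,J)\le W$, then the first $g$ entries of $z_J$ record exactly the updates in $J$ since $s$. So $\nu_J(g)=\age(s,c_t)$, as required. If $J=c_t$ and $g>W$, then $\nu_J(W)=W$. In this case $P_{c_t}(a,W)=P_{c_t}(a,g)$, because $c_t$ is a leaf or has window at most $W$.

Call a stroke $s$ \emph{old} if $\age(s,v)\ge W$. Call $v$ \emph{closed} if its coat is not old and is also the coat of all its children. Otherwise call $v$ \emph{open}. In the sums below, $t$ ranges over the updates in $v$.

\paragraph{Step 2: the gates.}
We show that
\begin{equation}\label{eq:gates}
\sum_{t\text{ closed}}\log\frac{F_t(c_t)}{F_t(v)}+\sum_{t\text{ open}}\log\frac{G_t}{F_t(v)}\le\lambda e_v+2\alpha m_v.
\end{equation}
Start a new \emph{phase} at each stroke that covers $v$. The node is closed at the start of a phase. It opens when there is an elementary stroke at $v$ or when its coat becomes old, and it then stays open for the rest of the phase. Let $a$ be the label of the coat. The successive updates in $v$ during the phase see the ages $g=0,1,2,\dots$. While $g<W$, the value $F_t(v)$ is computed with the gate $(a,g)$. For $g\ge1$, the previous update in $v$ produced this gate from the gate $(a,g-1)$.

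Suppose that the phase has $k\ge1$ closed updates. On these, $Q_v(v,a,g)(y_t)=F_t(c_t)$ by~\eqref{eq:pass}. Apply Lemma~\ref{lem:track} to the entries $\theta_1(a,g)$, which start at $1-\alpha$, with ratios $F_t(c_t)/F_t(v)$. The final condition of that lemma holds by Lemma~\ref{lem:mass}(b). These updates contribute at most $2\alpha k$.

Suppose that the phase has $k'\ge1$ open updates with $g<W$. These are consecutive updates in $v$. Apply Lemma~\ref{lem:track} to the entries $\theta_2(a,g)\ge\beta$, with ratios $G_t/F_t(v)$. These updates contribute at most $\lambda+2\alpha k'$. Such a phase contains an elementary stroke at $v$, so there are at most $e_v$ such phases.

Updates with $g\ge W$ have $F_t(v)=G_t$ and contribute nothing. This proves~\eqref{eq:gates}.

\paragraph{Step 3: counting pieces.}
When $v$ is open, partition its children into maximal runs with a common coat. Then break each run whose coat is old into single children. Each resulting pair $(J,s)$ of a run and its coat is a \emph{piece}. When $v$ is closed there are no pieces. A piece is \emph{created} by an event if it is present after the event but not before. We claim that there are at most
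\begin{equation}\label{eq:count}
3e_v+dm_v/W
\end{equation}
creations. Only three kinds of event can alter the pieces.
\begin{itemize}
\item A stroke that covers $v$ closes it, and creates nothing.
\item An elementary stroke at $v$ creates at most three pieces: its own run, and one remnant on each side. If $v$ was closed, the remnants are the parts of $v$ to the left and right of the run. If $v$ was open, they are what is left of the pieces cut by the two ends of the run, and the pieces disjoint from the run persist.
\item An update in $v$ may make some coats old. Each piece that it creates is a single child whose coat has just become old. After this happens to a given child, it can happen again only when the child has received a later coat and $W$ further updates have fallen in $v$. The first occurrence also needs $W$ updates. So it happens at most $m_v/W$ times for each child.
\end{itemize}
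This proves~\eqref{eq:count}.

\paragraph{Step 4: the specialists.}
Follow a piece $(J,s)$, of label $a$, from a creation until it disappears or the game ends. Associate with it the weight
\[
\omega\big(J,a,\min\{\age(s,J),W\}\big).
\]
For an update $t$ in $v$, put $r_t:=F_t(c_t)/G_t$ if $i_t\in J$, and $r_t:=1$ otherwise. Either $s$ is not old, so that $\age(s,J)\le\age(s,v)<W$, or $J$ is a single child. Hence~\eqref{eq:pass} applies whenever $i_t\in J$, and in both cases the loss step multiplies the associated weight by $r_t$. The aging step carries this weight to the specialist associated with the piece after the update. The share step retains at least a fraction $1-\alpha$ of it. By Lemmas~\ref{lem:mass} and~\ref{lem:track}, the sum of $\log r_t$ over the life of the piece is at most $\lambda$, plus $2\alpha$ for each update in $v$ during that life.

At an open update exactly one piece contains $i_t$, and there are never more than $d$ pieces. Summing over all creations gives
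\begin{equation}\label{eq:spec}
\sum_{t\text{ open}}\log\frac{F_t(c_t)}{G_t}\le\lambda\Big(3e_v+\frac{dm_v}W\Big)+2\alpha dm_v.
\end{equation}
Adding~\eqref{eq:gates} and~\eqref{eq:spec} yields $R_v\le4\lambda e_v+(d\lambda+2d+2)m_v/W$. Since $d\ge2$ and $\lambda\ge\log36>3$, we have $2d+2\le d\lambda$. This proves~\eqref{eq:node}, and hence~\eqref{eq:general}.

\paragraph{Step 5: mistakes.}
Let $\eta=1$, $\rho\le1/4$ and $L=0$. On a mistake $p_t(y_t)\le p_t(-y_t)$, so $p_t(y_t)\le5/8$ by Lemma~\ref{lem:mass}(c). Now~\eqref{eq:general} gives $M(\log\frac85-\frac14)\le4\sum_v\lambda_ve_v$, and $\log\frac85-\frac14>0.4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hier}}
\begin{proof}
Implied constants depend only on $\delta$. At level $j$ we have
\[
\lambda_j=\cO(\log A+\log(j+1))=\cO(\log A\cdot\log(j+1))=\cO(\log A\cdot\log d_j).
\]
Since $d_j\le2(j+1)^\sigma$, the load is
\[
\cO\Big(\frac{\log A}A\sum_{j\ge1}\frac{\log(j+1)}{(j+1)^{1+\sigma}}\Big)=\cO\Big(\frac{\log A}A\Big).
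\]

Let $I$ be an interval of length $\ell$. Partition it into the maximal nodes that it contains. The root is not among them, because $n_D>n$. Group these nodes by their parent. Each group is a run, and gives one elementary stroke. Each such parent meets $I$ without being contained in it, so it contains an endpoint of $I$. There are therefore at most two of these parents on each level.

Let $r$ be the highest level of a parent. Then $n_{r-1}\le\ell$, and $d_r\le r+1\le2^r\le2n_{r-1}$. Thus
\[
\sum_{j=1}^r\log d_j=\log(n_{r-1}d_r)\le\log(2\ell^2)\le3\log(1+\ell).
\]
The values $\lambda_v$ of the elementary strokes sum to at most $2\sum_{j\le r}\lambda_j=\cO(\log A\cdot\log(1+\ell))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Mistakes.} Take a schedule of cost $C$. For each trial with $u_{t,i_t}\ne y_t$, insert the stroke $(\{i_t\},y_t)$ just before the trial and, if $t<T$, the stroke $(\{i_t\},u_{t,i_t})$ just after it. The new schedule has loss $0$ and cost at most $C+2L$. Split its strokes by Proposition~\ref{prop:hier} and apply Theorem~\ref{thm:general}. This gives $M\le10\kappa\log A\cdot(C+2L)$.

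\textbf{Space.} We store only the nodes that contain a true vertex. Level $j$ has at most $n2^{-j}+1$ of them, and each holds $\cO(N_j)=\cO((j+1)^2)$ numbers. As $D\le\log n+1$, the total is $\cO(n)$. The counter $m$ may be capped at $W_D$.

\textbf{Time.} The weights, gates and forecasts used at $v$ are bounded, by Lemma~\ref{lem:mass}. Each is an integer, or an integer multiple of $\beta_v$ or of $\beta_c$. They can thus be held exactly in $b=\cO(\log\log n)$ bits. The same is true of list entries and of the sums in~\eqref{eq:G}. We carry out the loss, aging and share steps together, so that each new weight comes from at most two old weights by one integer division. No unrounded quotient is stored.

Keep the weights, gates and forecasts in packed arrays indexed by age, and pack the lists likewise. The work at $v$ then consists of $\cO(d_v^2)$ passes over such arrays, each of $\cO(W_v)$ steps. The passes are of a constant number of types. A step reads the current entries of $\cO(1)$ arrays, changes $\cO(1)$ registers of $b$ bits, appends $\cO(1)$ entries to output arrays, and advances each reading position by $0$ or $1$. This is clear for every operation except~\eqref{eq:Q}. There, the position in the array $P_c(a,\cdot)$ advances exactly when the next entry of $z_J$ equals $c$, and it stops at age $W_c$. If $c$ is a leaf, this array has a single entry. A direct implementation therefore takes $\cO(\sum_jd_j^2W_j)=\cO(\log^{2+4\sigma}n)$ time.

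Include the level and a step counter among the registers. The effect of $B$ consecutive steps is determined by the type of pass, the registers and the next $B$ entries of each input array. This is $\cO(Bb)$ bits. For large $n$, choose $B=\Theta(\log n/\log\log n)$ so that it is at most $\frac12\log n$ bits. Tabulate the new registers, the output entries and the advances for every such input. This takes $\sqrt n\,\log^{\cO(1)}n=\cO(n)$ time and space. With the table, $B$ steps take constant time, and output arrays are copied back a word at a time. A trial takes time
\[
\cO\Big(\sum_{j\le D}d_j^2\,(1+W_j/B)\Big)=\cO(\log^{1+4\sigma}n\cdot\log\log n)=\cO(\log^{1+\delta}n).\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:graph}}\label{app:cor}
\begin{proof}
Fix $t$ with $\Delta_t>0$, and let $f(x):=x\log(1+\Delta_t/x)$. This function is increasing and concave on $x>0$, and $f(2x)\le2f(x)$.

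Partition the vertices that change label into maximal intervals with a common new label, and use one stroke for each. Let there be $r$ of them. The edge at the right end of such an interval is affected, unless the interval ends at $n$. Hence $r\le H_t+1$. The lengths sum to $\Delta_t$, so by concavity of the logarithm these strokes cost at most $f(r)\le f(H_t+1)$. The first claim now follows from Theorem~\ref{thm:main}.

Let $(i,j)$ be an affected edge of $\cS$, where $i$ changes label. Walk from $i$ to $j$ in $\cR$, and stop at the first edge across which the pair of old and new labels differs. Its near endpoint has the same pair as $i$, so this edge is affected. Each edge of $\cR$ arises in this way at most twice, by Section~\ref{sec:spine}. So $H_t$ is at most twice the number of affected edges of $\cR$, and $\mathbb E[H_t]\le2H_t^r$. By Jensen's inequality,
\[
\mathbb E[f(H_t+1)]\le f(2H_t^r+1)\le2f(H^r_t+1).\qedhere
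\]
\end{proof}

\section{Proof of Proposition~\ref{prop:regret}}
\begin{proof}
Use $\mathcal H_n$ with $\eta=\epsilon$. By Proposition~\ref{prop:hier} we can choose $A=\cO(\epsilon^{-4})$ so that $\rho\le\epsilon^3$. A cheapest schedule then splits into elementary strokes with $\Lambda:=\sum_v\lambda_ve_v=\cO(C\log\frac1\epsilon)$. Define
\[
x_t(y):=\frac12+\frac{p_t(-y)-p_t(y)}{2\epsilon},\qquad
\phi(x):=\min\Big\{1,\max\Big\{0,\frac{x-\epsilon}{1-2\epsilon}\Big\}\Big\}.
\]
Since $x_t(1)+x_t(-1)=1$ and $\phi(x)+\phi(1-x)=1$, we may predict $-y$ with probability $\phi(x_t(y))$. Update exactly when $x_t(y_t)>\epsilon$. The state does not depend on the random predictions. With $X:=\sum_{t\in U}x_t(y_t)$ we have
\[
|U|\le X/\epsilon,\qquad\mathbb E[M]\le X/(1-2\epsilon).
\]

Lemma~\ref{lem:mass}(c) gives $p_t(y)\le1-\epsilon x_t(y)+\rho/2$, and so $\ln(1/p_t(y))\ge\epsilon x_t(y)-\rho/2$. Multiply~\eqref{eq:general} by $\ln2<1$ to obtain
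\[
\epsilon X\le L\ln\frac1{1-\epsilon}+\frac32\rho|U|+4\Lambda\le\frac{\epsilon L}{1-\epsilon}+2\epsilon^2X+4\Lambda.
\]
Therefore, for $\epsilon\le1/10$,
\[
\mathbb E[M]\le\frac{L+4\Lambda/\epsilon}{(1-\epsilon)(1-2\epsilon)^2}\le\frac{L+4\Lambda/\epsilon}{1-5\epsilon}\le(1+10\epsilon)L+\frac{8\Lambda}\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
Give the dummy vertices the label $1$. A node has \emph{type} $a\in\{-1,1\}$ if the current labeling equals $a$ throughout it, and type $\star$ otherwise. Call a node \emph{open} if it is the root or has type $\star$. The \emph{pieces} of an open node are the pairs $(J,b)$ in which $J$ is a maximal run of children of a common type $b$. Other nodes have no pieces. Initially there is one piece, at the root.

Consider a stroke on $I$. Nodes disjoint from $I$ keep their pieces, and non-root nodes inside $I$ are left with none. Every other node contains an endpoint of $I$, so at most $2D$ internal nodes remain. In such a node, the children that meet $I$ lie in at most three of the resulting pieces, since all of them but the first and last lie inside $I$. At most two further pieces are adjacent to these children. Any other piece was present before the stroke if the node was open. If it was not open, there is no other piece, because the untouched children all have one type. Thus at most $1+10Dk$ pieces are ever created.

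The proof of Lemma~\ref{lem:mass} shows that the weights of a node are at least $\beta$, and that they sum to at most $1$ both before and after the loss step. It also gives
\[
G_{\rm root}(1)+G_{\rm root}(-1)\le\frac98+2\beta D\le\frac54.
\]
So $G_{\rm root}(y_t)\le5/8$ on a mistake.

On a mistake, the open nodes containing $i_t$ form a path down from the root. Each such node $v$ has one piece containing $i_t$. The loss step multiplies the weight of that piece by $G_c(y_t)/G_v(y_t)$, except at the lowest open node, where the factor is $q^{u_{t,i_t}}(y_t)/G_v(y_t)$. The product of these factors is $q^{u_{t,i_t}}(y_t)/G_{\rm root}(y_t)$.

Apply Lemma~\ref{lem:track} to the weight of each piece over its life, with ratio $1$ on those updates of its node in which it is inactive. A mistake applies the share step to at most $dD$ pieces. Since $q^a(-a)=1/8$, summing over the pieces gives
\[
M\log\frac85-3L\le(1+10Dk)\log\frac1\beta+2\alpha dDM.
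\]
Here $2\alpha dD=1/4$. Also $D=\cO(d^3)$, so $\log\frac1\beta=\cO(\log d)$ and $D\log\frac1\beta=\cO(\log n)$. The mistake bound follows. The schedule in Appendix~\ref{app:cor} has at most $\sum_{t\in K}(H_t+1)$ strokes.

The state of a node takes $\cO(d^2\log d)=o(\log n)$ bits. A child index, a forecast and a label take $\cO(\log d)$ bits. The forecast and the new state of a node can therefore be read from tables of size $n^{o(1)}$, built in $n^{o(1)}$ time. A trial needs $\cO(D)=\cO(\log n/\log\log n)$ lookups, and $\cO(n)$ nodes contain a true vertex.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We build a random sequence in $k$ stages, without looking at the predictions. At the start of stage $j$, some label $a$ is held by at least $\lceil\ell_j/2\rceil$ of the vertices $1,\dots,\ell_j$. Let $s:=\lfloor\log(1+\lceil\ell_j/2\rceil)\rfloor\ge1$, and let $x_1<\dots<x_{2^s-1}$ be the first $2^s-1$ of these vertices.

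Draw $r$ uniformly from $\{0,\dots,2^s-1\}$, independently of the past. If $r\ge1$, apply the stroke $(\{1,\dots,x_r\},-a)$. If $r=0$, apply the stroke $(\{x_1\},a)$, which changes nothing. Now $x_b$ has label $-a$ exactly when $b\le r$.

{\tt Nature} makes $s$ queries by binary search, each of which reveals the next binary digit of $r$. Given the earlier stages and the earlier answers, each answer is uniform. So the learner makes $s/2$ mistakes in expectation during the stage. From $1+\lceil\ell_j/2\rceil<2^{s+1}$ we get $\log(1+\ell_j)\le s+2\le3s$. Sum over the stages, and fix an outcome of the draws for which the expected number of mistakes is at least its average.
\end{proof}

\end{document}
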